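# SHARP GENERALIZATION BOUNDS FOR LIPSCHITZ SUB-GAUSSIAN LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the best high-probability generalization bound for $\sigma$-sub-Gaussian losses that are $C$-Lipschitz on a ball of radius $W\ge\sigma/C$, in any $d$-dimensional norm. Let $\Gamma=d\log(CW/\sigma)+\log(1/\delta)$. Once the sample size $n$ exceeds a constant multiple of $d+\Gamma$, the smallest bound valid with confidence $1-\delta$ is
$$\sigma\sqrt{\frac2n\Big[\Gamma+\frac{d-1}{2}\log\Big(1+\frac\Gamma d\Big)+O(d)\Big]}.$$
All hidden constants are absolute. In particular, an iterated logarithm of the Lipschitz constant is unavoidable for $d\ge2$. We give a nearly identical characterization for smaller samples, including $n<d$. The upper bounds write each loss exactly as a mixture of functions from finite classes, which also yields an explicit bound with neither a $\log n$ factor nor an additive discretization error. For losses in $[0,1]$, the iterated logarithm disappears and we obtain a sharp relative-entropy bound.

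## 1 INTRODUCTION

A uniform generalization bound certifies the output of any learning algorithm from its training loss. Such a certificate is used as a number, so its constants and lower-order terms matter along with its rate. This paper asks how small it can be under two standard assumptions.

Let $\mathcal W\subseteq\mathbb R^d$ be a hypothesis space, $\ell:\mathcal W\times\mathcal Z\to\mathbb R$ a loss, and $S=(Z_1,\dots,Z_n)$ an i.i.d. sample. Write $L(w)=\mathbb E\,\ell(w,Z)$ and $\hat L(S,w)=\frac1n\sum_i\ell(w,Z_i)$. For $C$-Lipschitz, $\sigma$-sub-Gaussian losses, Anonymous (2026, Theorem 1) used the data processing inequality (DPI) to show that, with probability at least $1-\delta$,
$$|L(w)-\hat L(S,w)|\le\sqrt{\frac{2\sigma^2\big[d\log(\overline W\sqrt{\gamma n}+1)+\log(4\overline W^2/\delta)\big]}{n}}+\frac{2C}{\sqrt{\gamma n}}\tag{1}$$
for all $w$ and $\gamma\ge1$. Here and below, $\overline W=\max\{\lceil\|w\|\rceil,1\}$. That paper asks whether its analysis can be sharpened to the optimal rate. Classical chaining already removes the $\log n$ at the price of larger constants, so we aim for the optimal bound itself.

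We make three contributions.

- We prove an explicit bound under the assumptions of (1), with no $\log n$ and no additive remainder (Theorem 1). It extends to sub-exponential losses (Theorem 3).
- Our main result gives matching upper and lower bounds on the best possible guarantee, including its leading constant and second-order term (Theorem 2).
- For losses in $[0,1]$, we prove a relative-entropy bound whose complexity term is free of $n$ and optimal up to $O(d)$ at every sample size (Theorem 4).

### 1.1 Related Works

For bounded Lipschitz-parameterized losses, Long & Sedghi (2020), building on Giné & Guillou (2001), obtain the order $\sqrt{(d\log(CW)+\log(1/\delta))/n}$ with an unspecified constant. Their fast-rate bound retains a $\log n$. Recent work gives pointwise chaining bounds (Li & Xu, 2026) and optimal rates in terms of the fat-shattering dimension (Alon et al., 2026). These rates are determined up to constant factors, which is too coarse to detect the terms studied here.

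The closest result with an exact exponent is due to Talagrand (1994); see also van der Vaart & Wellner (1996, Theorem 2.14.9). For $[0,1]$-valued classes with covering exponent $d$, it bounds the probability of a gap above $M/\sqrt n$ by $(K'M/\sqrt d)^de^{-2M^2}$, where $K'$ depends on the covering constant. The same paper proves Gaussian analogues. For a fixed smooth Gaussian field, the high-level tail has a prefactor of degree $d-1$ (Adler & Taylor, 2007). These results suggest the shape of Theorem 2, but do not determine the worst case over sub-Gaussian losses at finite $n$, uniformly in $d$.

Bounding an exponential moment by exponential tilting and local chaining goes back to Opper & Haussler (1999) and Cesa-Bianchi & Lugosi (2001). Grünwald & Mehta (2019) carried the method to general bounded losses, and Mourtada (2023) characterized the Gaussian case up to constants. Our Proposition 1 is an explicit inequality of this type. Its entropy term is a discrete integral of $\log N$, where $N$ is a covering number. Such an integral also appears in realizable online regression (Doron-Arad et al., 2026).

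## 2 MAIN RESULTS

Fix any norm $\|\cdot\|$ on $\mathbb R^d$, and let $C,\sigma>0$.

**Assumption 1** (Lipschitz Loss). *For all $w,w',z$, we have $|\ell(w,z)-\ell(w',z)|\le C\|w-w'\|$.*

**Assumption 2** (Sub-Gaussian Loss). *For all $w$ and $t\in\mathbb R$, we have $\mathbb E e^{t(\ell(w,Z)-L(w))}\le e^{t^2\sigma^2/2}$.*

**Theorem 1** (Explicit Bound for Sub-Gaussian Loss). *Under Assumptions 1 and 2, let $\delta\in(0,1)$. With probability at least $1-\delta$, every $w\in\mathcal W$ and $\varepsilon>0$ satisfy*
$$|L(w)-\hat L(S,w)|\le\sqrt{\frac{2(\sigma^2+C^2\varepsilon^2)\,X_\varepsilon(w)}{n}},\qquad X_\varepsilon(w):=d\log\Big(2+\frac{16\overline W}{\varepsilon}\Big)+\log\frac{4\overline W^2}{\delta}.$$

**Remark 1.** The discretization scale $\varepsilon$ is charged to the variance, and only quadratically. It need not shrink with $n$, so the bound is a fixed multiple of $n^{-1/2}$.

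To discuss optimality, fix a radius $W>0$. Let $\Delta^*$ be the smallest $t$ such that
$$P_S\Big(\sup_{\|w\|\le W}|L(w)-\hat L(S,w)|>t\Big)\le\delta$$
for every data distribution and every loss on $\mathbb R^d$ satisfying Assumptions 1 and 2. Define $X^*$ by $\Delta^*=\sigma\sqrt{2X^*/n}$, and set
$$\kappa=\min\Big\{1,\frac nd\Big\},\qquad R=\frac{CW\sqrt\kappa}{\sigma},\qquad\Gamma=d\log R+\log\frac1\delta,\qquad\Psi=1+\frac\Gamma d.$$

**Theorem 2** (The Optimal Bound). *There is an absolute constant $K$ with the following property. For every norm, all $n,d\ge1$, all $\delta\in(0,\frac12]$, and all $C,W,\sigma$ with $R\ge1$,*
$$\Gamma+\frac{d-1}{2}\log\Psi-Kd\;\le\;X^*\;\le\;\Gamma+\frac d2\log\Psi+12d.\tag{2}$$
*If in addition $n\ge K(d+\Gamma)$, then*
$$\Big|X^*-\Gamma-\frac{d-1}{2}\log\Psi\Big|\le Kd.\tag{3}$$

The method also covers other tail conditions.

**Assumption 3** (Sub-Exponential Loss). *For all $w$ and $|t|<1/\alpha$, we have $\mathbb E e^{t(\ell(w,Z)-L(w))}\le e^{t^2\nu^2/2}$.*

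**Theorem 3** (Explicit Bound for Sub-Exponential Loss). *Under Assumptions 1 and 3, with probability at least $1-\delta$, every $w\in\mathcal W$ and $\varepsilon>0$ satisfy*
$$|L(w)-\hat L(S,w)|\le\max\Bigg\{\sqrt{\frac{2(\nu^2+C^2\varepsilon^2)X_\varepsilon(w)}{n}},\ \frac{2\alpha X_\varepsilon(w)}n\Bigg\}.$$

Let $\mathrm{kl}(a\|b)$ be the relative entropy between Bernoulli laws with means $a$ and $b$.

**Theorem 4** (Relative-Entropy Bound for Bounded Loss). *Let $\ell$ take values in $[0,1]$ and satisfy Assumption 1. For each $W>0$, with probability at least $1-\delta$, every $w\in\mathcal W$ with $\|w\|\le W$ satisfies*
$$n\,\mathrm{kl}\big(\hat L(S,w)\,\|\,L(w)\big)\le d\log(2+32CW)+\log\frac8\delta.\tag{4}$$
*Conversely, for every norm, all $n,d$, all $CW\ge1$ and all $\delta<\frac12$, no number below $d\log(CW)+\log\frac1{2\delta}$ is a valid right-hand side for all such problems.*

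### 2.1 Discussion

Multiplying $C$ by a constant changes $\Gamma$ by $O(d)$. Thus (3) identifies the optimal bound up to the constant inside the logarithm. For fixed $d$ and $\delta$, it reads
$$X^*=d\log R+\tfrac{d-1}2\log\log R+O(1)\qquad(R\to\infty).$$
The corresponding quantity in (1) is at least $\frac d2\log n$. A bound with an unspecified constant factor determines $X^*$ only within $O(d+\Gamma)$. For $n\ge d$, the upper bound in (2) comes from the fixed-radius form of Theorem 1, which is therefore optimal within $\frac12\log\Psi+O(d)$.

Losses in $[0,1]$ are $\frac12$-sub-Gaussian, but they avoid the iterated logarithm. By Pinsker's inequality, (4) gives
$$P_S\Big(\sqrt n\sup_{\|w\|\le W}|L-\hat L|>M\Big)\le8(2+32CW)^de^{-2M^2}.$$
So for Lipschitz-parameterized classes, the factor $M^d$ in Talagrand's more general inequality can be removed. With $X$ denoting the right-hand side of (4), we also get $L\le\hat L+\sqrt{2\hat LX/n}+2X/n$. This removes the $\log n$ from the fast-rate bound of Long & Sedghi (2020).

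## 3 THE MIXTURE FRAMEWORK AND COMPARISON WITH OTHER BOUNDS

### 3.1 Proof sketch

The upper bounds start from an identity $\ell(w,\cdot)=\sum_{k\ge1}2^{-k}g_k$, where $g_k$ belongs to a finite class chosen before seeing the data. Reading a chain as a convex combination is a known idea (Talagrand, 2014), as is combining chaining with a change of measure (Audibert & Bousquet, 2007). The point here is that the components inherit the tail assumption almost without loss.

- **Sub-Gaussian losses.** A single $g_k$ may have parameter $\sigma+C\varepsilon$. After averaging the log-moment-generating functions, the first-order terms cancel and only $\sigma^2+C^2\varepsilon^2$ remains.
- **Bounded losses.** Clipping at a level that depends on $k$ keeps every $g_k$ in $[0,1]$, so the range does not grow.
- **The coefficient $\frac{d-1}2$.** We recover the square-root factor that Chernoff's method loses, in the spirit of Talagrand (1995) and Polyanskiy et al. (2010, Lemma 47).

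The lower bound uses a hierarchical random loss, related to the generalized random energy model (Derrida, 1985). We spread the variance over about $\Psi$ spatial scales. Each of the fine scales has amplitude about $\sigma/\sqrt{\kappa\Psi}$, and the finest dominates the Lipschitz constant. This leaves room for $(cR\sqrt\Psi)^d$ hypotheses, and a change of measure shows that their large deviations are essentially disjoint events.

### 3.2 Comparison with the DPI-based proof

The proof of (1) moves the worst hypothesis by a distance $\beta$ and pays $2C\beta$ for doing so. This forces $\beta$ to decrease with $n$, which produces the $\log n$. Our representation is exact. It uses arbitrarily fine nets, but their entropies enter with geometrically decreasing weights.

## 4 NUMERICAL EXAMPLE

Consider the Gaussian mean estimation example of Anonymous (2026), with $d=2$, $C=1$, $\overline W=3$ and $\delta=0.05$. The table shows $\sqrt n$ times each bound, evaluated from its formula and rounded. Bound (1) is optimized over $\gamma$. The last column is the better of the two Rademacher baselines, as instantiated in that paper.

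| $\sigma$ | Theorem 1, any $n$ | (1), $n=10^2$ | (1), $n=10^4$ | (1), $n=10^6$ | Rademacher |
|---|---|---|---|---|---|
| 2 | 11.6 ($\varepsilon=0.5$) | 11.8 | 13.4 | 14.7 | 21.5 |
| 10 | 51.9 ($\varepsilon=2.5$) | 53.9 | 62.0 | 69.2 | 104 |
| 100 | 449 ($\varepsilon=15$) | 521 | 602 | 674 | 1003 |

The baselines eventually overtake (1). They never overtake Theorem 1.

## 5 LIMITATIONS AND FUTURE WORK

We do not identify the constant in the $O(d)$ term, which may depend on the norm. For $n<K(d+\Gamma)$, a further gap of $\frac12\log\Psi$ remains in (2), and Theorem 2 does not treat $R<1$. When $n/d$ is small, (1) can be numerically smaller than Theorem 1. Finally, the lower bounds concern the worst loss allowed by the assumptions, so additional structure may permit better guarantees.

## APPENDIX

## A PROOFS

### A.1 Preliminary Definitions and Auxiliary Results

Write $\ell_w=\ell(w,\cdot)$, $G(w)=L(w)-\hat L(S,w)$, and $B_W=\{w\in\mathcal W:\|w\|\le W\}$. Suprema over $w$ are measurable by continuity. The letters $K,c$ denote positive absolute constants that may change between occurrences.

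A set is *$r$-separated* if its pairwise distances are at least $r$. By comparing volumes, an $r$-separated subset of a ball of radius $W$ has at most $(1+2W/r)^d$ points, and a maximal one has at least $(W/r)^d$ points. In particular, $B_W$ contains an $r$-net of itself with at most $(1+2W/r)^d$ points.

For $\varepsilon>0$, put $N_k=(1+2^{k+2}W/\varepsilon)^d$. Since $N_k\le[2^{k-1}(1+8W/\varepsilon)]^d$ for $k\ge1$ and $\sum_{k\ge1}2^{-k}(k-1)=1$,
$$\sum_{k\ge1}2^{-k}\log N_k\le H:=d\log(2+16W/\varepsilon).\tag{5}$$

**Lemma 1** (Exact Mixtures). *Let Assumption 1 hold.*

*(a) There are function classes $\mathcal G_k$ with $|\mathcal G_k|\le N_k$ such that each $w\in B_W$ admits $g_k\in\mathcal G_k$ and $w_0\in B_W$ with*
$$\ell_w=\sum_{k\ge1}2^{-k}g_k,\qquad|g_k-\ell_{w_0}|\le C\varepsilon.$$

*(b) If $\ell\in[0,1]$ and $\varepsilon=1/(2C)$, the same identity holds for some classes of at most $N_k$ functions with values in $[0,1]$.*

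*Proof.* For $k\ge0$, take an $\varepsilon2^{-k-1}$-net $T_k\subseteq B_W$ with $|T_k|\le N_k$. For $k\ge1$, assign to each point of $T_k$ a parent in $T_{k-1}$ within distance $\varepsilon2^{-k}$.

Given $w$ and $m$, choose a point of $T_m$ nearest to $w$. Its ancestor in $T_k$ lies within $\sum_{j\ge k}\varepsilon2^{-j-1}=\varepsilon2^{-k}$ of $w$. The nets are finite, so a diagonal argument as $m\to\infty$ gives an infinite sequence $w_k\in T_k$ in which $w_{k-1}$ is the parent of $w_k$ and $\|w-w_k\|\le\varepsilon2^{-k}$.

For (a), set $g_k=\ell_{w_0}+2^k(\ell_{w_k}-\ell_{w_{k-1}})$. This function is determined by $w_k$ and lies within $C\varepsilon$ of $\ell_{w_0}$. The series telescopes to $\ell_w$.

For (b), let $m_k$ be the pointwise median of $2^{-k-1}$, $\ell_{w_k}$ and $1-2^{-k-1}$. Then $m_0=\frac12$ and $m_k\to\ell_w$. Each of the three arguments changes by at most $2^{-k-1}$ from index $k-1$ to $k$, so $|m_k-m_{k-1}|\le2^{-k-1}$. Hence $g_k=\frac12+2^k(m_k-m_{k-1})$ lies in $[0,1]$. It is determined by $w_k$, and the series again telescopes. ∎

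For fixed $\lambda>0$, define
$$\psi(g)=\log\mathbb Ee^{\lambda(\mathbb Eg-g(Z))},\qquad Y(g)=\lambda\sum_{i=1}^n\big(\mathbb Eg-g(Z_i)\big)-n\psi(g).$$
Whenever $\psi(g)$ is finite, $\mathbb Ee^{Y(g)}=1$.

**Proposition 1.** *Let Assumption 1 hold, and suppose $\psi(\ell_w)<\infty$ on $B_W$. The representation in Lemma 1(a) satisfies*
$$Y(\ell_w)\le\sum_k2^{-k}Y(g_k)+\tfrac12n\lambda^2C^2\varepsilon^2.\tag{6}$$
*Consequently,*
$$\log\mathbb E\exp\Big(\sup_{w\in B_W}Y(\ell_w)\Big)\le H+\tfrac12n\lambda^2C^2\varepsilon^2.$$

*Proof.* Put $h=\ell_{w_0}$ and $\Lambda(g)=\log\mathbb Ee^{-\lambda g}$. Let $Q$ have density proportional to $e^{-\lambda h}$ with respect to the law of $Z$. Hoeffding's lemma under $Q$ gives
$$\Lambda(g_k)-\Lambda(h)=\log\mathbb E_Qe^{-\lambda(g_k-h)}\le-\lambda\mathbb E_Q(g_k-h)+\tfrac12\lambda^2C^2\varepsilon^2.$$
Average with weights $2^{-k}$. The linear terms sum to $-\lambda\mathbb E_Q(\ell_w-h)$, which is at most $\Lambda(\ell_w)-\Lambda(h)$ by Jensen's inequality. Thus
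$$\sum_k2^{-k}\Lambda(g_k)\le\Lambda(\ell_w)+\tfrac12\lambda^2C^2\varepsilon^2.$$
Since $Y(g)=-\lambda\sum_ig(Z_i)-n\Lambda(g)$, this proves (6). By (5) and convexity,
$$\exp\Big(\sum_k2^{-k}Y(g_k)-H\Big)\le\sum_k\frac{2^{-k}}{N_k}\sum_{g\in\mathcal G_k}e^{Y(g)}.$$
The right-hand side does not depend on $w$ and has mean at most one. ∎

The next four lemmas are needed only for Theorem 2.

**Lemma 2** (Refined Chernoff Bound). *Let $\xi,\xi_1,\dots,\xi_n$ be i.i.d. and centered, with $\varphi(s):=\log\mathbb Ee^{s\xi}\le2s^2$ for all $s$. Let $0<\lambda\le1$, $x=n\lambda^2/2$, and $Y=\lambda\sum_i\xi_i-n\varphi(\lambda)$. Then $P(Y\ge y)\le Ke^{-y}/\sqrt x$ for all $y\ge x/2$.*

*Proof.* Let $P_s$ be the law tilted by $e^{s\xi-\varphi(s)}$, and let $\mu,v$ be the mean and variance of $\xi$ under $P_\lambda$. The hypothesis gives $\mathbb E(1+|\xi|^3)e^{4|\xi|}\le K$ and $0\le\varphi\le8$ on $[0,2]$. Hence $|\mu|\le K$ and $\mathbb E_\lambda|\xi-\mu|^3\le K$. For $s\in[0,2]$, Cauchy–Schwarz under $P_\lambda$ yields
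$$\varphi''(s)\le\mathbb E_s(\xi-\mu)^2\le\sqrt v\,\Big(\mathbb E\big[(\xi-\mu)^2e^{(2s-\lambda)\xi-2\varphi(s)+\varphi(\lambda)}\big]\Big)^{1/2}\le K_0\sqrt v,$$
with $K_0$ absolute.

If $K_0\sqrt v\le\frac18$, then $\varphi(2\lambda)-2\varphi(\lambda)\le\lambda^2/8$, so $\mathbb Ee^{2Y}\le e^{x/4}$. Therefore $P(Y\ge y)\le e^{-2y+x/4}\le e^{-y-x/4}$, which suffices.

Otherwise $v\ge c$. By the Berry–Esseen theorem under $P_\lambda^{\otimes n}$, the variable $Y$ falls in any given unit interval with probability at most $K/(\lambda\sqrt n)+K/\sqrt n\le K/\sqrt x$. Hence
$$P(Y\ge y)=\mathbb E_\lambda\big[e^{-Y}\mathbf 1\{Y\ge y\}\big]\le\frac K{\sqrt x}\sum_{j\ge0}e^{-y-j}.\qquad∎$$

**Lemma 3** (Sums of Signs). *If $V$ is a sum of $N$ independent uniform signs and $1\le u\le\sqrt N/5$, then*
$$P(V\ge u\sqrt N)\ge\frac cu\exp\Big(-\frac{u^2}2-\frac{Ku^4}N\Big).$$

*Proof.* For $0\le s\le N$ with the parity of $N$, the standard binomial estimate (Cover & Thomas, 2006, Lemma 17.5.1) gives
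$$P(V=s)\ge\frac{e^{-N\,\mathrm{kl}(\frac12+\frac s{2N}\|\frac12)}}{\sqrt{2N}}\ge\frac{e^{-s^2/(2N)-s^4/N^3}}{\sqrt{2N}}.$$
The interval $[u\sqrt N,(u+4/u)\sqrt N]\subseteq[0,N]$ contains at least $\sqrt N/u$ such integers. Each satisfies $s^2/(2N)\le u^2/2+12$ and $s^4/N^3\le625u^4/N$. Sum over them. ∎

**Lemma 4** (An Extremal Two-Point Variable). *Given $\theta,\lambda>0$, put $p=1/(1+e^\theta)$, $a=2\theta/\lambda$, and $\tau^2=2\theta(1-2p)/\lambda^2$. Let $\xi=a(B-p)$ with $B\sim\mathrm{Ber}(p)$. Then $\xi$ is $\tau$-sub-Gaussian and $\mathbb Ee^{\lambda\xi}=e^{\lambda^2\tau^2/2}$. After tilting by $e^{\lambda\xi}$, we have $B\sim\mathrm{Ber}(1-p)$, and $\xi$ has mean $\lambda\tau^2$ and variance at most $\tau^2$.*

*Proof.* The inequality of Kearns & Saul (1998), proved in full by Berend & Kontorovich (2013), states that
$$\log\mathbb Ee^{s(B-p)}\le\frac{(1-2p)s^2}{4\log((1-p)/p)}\qquad(s\in\mathbb R).$$
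This is the first claim. Direct calculation gives $\log\mathbb Ee^{2\theta(B-p)}=\theta(1-2p)=\lambda^2\tau^2/2$. Tilting changes the odds of $B$ from $e^{-\theta}$ to $e^\theta$. The mean of $\xi$ becomes $a(1-2p)=\lambda\tau^2$. Its variance is unchanged, and so is at most $\tau^2$. ∎

The last lemma uses random ball carving, as in Charikar et al. (1998).

**Lemma 5** (Separated Cells). *Let $F\subset\mathbb R^d$ be finite and $D,s>0$. Some subset of $F$ with at least $(1+s/D)^{-d}|F|$ points can be partitioned into cells of diameter at most $2D$ and mutual distance at least $s$.*

*Proof.* Draw $u_1,u_2,\dots$ independently and uniformly from a ball containing the $(D+s)$-neighborhood of $F$. For $v\in F$, let $i(v)$ be the first index with $\|u_i-v\|\le D+s$. Keep $v$ if $\|u_{i(v)}-v\|\le D$. This has probability $(1+s/D)^{-d}$, so some outcome keeps enough points.

Group the kept points by $i(v)$. Each group has diameter at most $2D$. If $v,v'$ are kept and $i(v)<i(v')$, then $u_{i(v)}$ is within $D$ of $v$ and farther than $D+s$ from $v'$. Thus $\|v-v'\|>s$. ∎

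### A.2 Proof of Theorem 1

Fix $W$, $\varepsilon$ and $\delta'\in(0,1)$, and let $X=H+\log(2/\delta')$. Assumption 2 gives $Y(\ell_w)\ge n\lambda G(w)-n\lambda^2\sigma^2/2$. Apply Proposition 1 and Markov's inequality to $\ell$ and to $-\ell$. With probability at least $1-\delta'$,
$$\sup_{B_W}|G|\le\frac{\lambda(\sigma^2+C^2\varepsilon^2)}2+\frac X{n\lambda}.\tag{7}$$
The best $\lambda$ turns this into
$$\sup_{B_W}|G|\le\sqrt{2(\sigma^2+C^2\varepsilon^2)X/n}.\tag{8}$$
These thresholds are deterministic. By continuity of probability, their infimum over $\varepsilon$ is also exceeded with probability at most $\delta'$. Now take $\delta'=\delta/(2W^2)$ for $W=1,2,\dots$. These probabilities sum to less than $\delta$, and each $w$ is covered by $W=\overline W$. ∎

### A.3 Proof of Theorem 2: Upper Bounds

In this section and the next, we rescale the loss so that $\sigma=1$. Put $A_0=\Gamma+\frac d2\log\Psi+4d$, and note that $A_0\le4d\Psi$.

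**The case $n\ge d$ of (2).** Take $\varepsilon=1/(C\sqrt\Psi)$ and $\delta'=\delta$ in (8). Then $X\le d\log(18R\sqrt\Psi)+\log(2/\delta)\le A_0$. Therefore $X^*\le(1+1/\Psi)A_0\le A_0+4d$.

**The case $n<d$ of (2).** Take a $\beta$-net with $\beta=1/(C\sqrt{\kappa\Psi})$ and at most $(3R\sqrt\Psi)^d$ points. Since $G$ is $2C$-Lipschitz, a union bound gives $\Delta^*\le\sqrt{2A_0/n}+2C\beta$. Hence
$$X^*\le\big(\sqrt{A_0}+\sqrt{2d/\Psi}\big)^2\le A_0+8d.$$

**The upper bound in (3).** Let $A\ge6$ be an absolute constant, chosen below, and set
$$x=\Gamma+\tfrac{d-1}2\log\Psi+Ad,\qquad\lambda=\sqrt{2x/n},\qquad\varepsilon=C^{-1}\sqrt{d/x}.$$
Then $6\le x/d\le(A+2)\Psi$. Assume $n\ge2(A+2)(d+\Gamma)$, so that $\kappa=1$ and $\lambda\le1$.

Use the classes of Lemma 1(a). Each $g\in\mathcal G_k$ is within $C\varepsilon\le1$ of some $\ell_{w_0}$. Thus $\mathbb Eg-g$ is a sum of two centered $1$-sub-Gaussian variables. By Cauchy–Schwarz, it satisfies the hypothesis of Lemma 2.

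If $G(w)>\lambda$, then $Y(\ell_w)>x$, and (6) gives $\sum_k2^{-k}Y(g_k)>x-d$. Let $y_k=x-5d+2dk$. Then $y_k\ge x/2$ and $\sum_k2^{-k}y_k=x-d$, so $Y(g_k)>y_k$ for some $k$. Since $N_k\le(2^{k+3}R\sqrt{x/d})^d$, Lemma 2 yields
$$\begin{aligned}P_S\Big(\sup_{B_W}G>\lambda\Big)&\le\frac K{\sqrt x}\sum_{k\ge1}N_ke^{-y_k}\\&\le K(8e^5R)^d(x/d)^{(d-1)/2}e^{-x}\\&\le K\delta\big(8e^{5-A}\sqrt{A+2}\big)^d.\end{aligned}$$
For a large enough absolute $A$, this is at most $\delta/2$. The same argument applies to $-\ell$, so $X^*\le x$. ∎

### A.4 Proof of Theorem 2: Lower Bound

Let $A$ be a large absolute constant, fixed at the end. The constants $K,K_1,c$ below do not depend on $A$. Set
$$x=\Gamma+\tfrac{d-1}2\log\Psi-Ad.$$
We may assume $\Psi\ge\Psi_0$ for a large constant $\Psi_0=\Psi_0(A)$. Otherwise the claimed lower bound is nonpositive once the constant in the theorem is at least $2\Psi_0$. In particular, we may assume
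$$\Psi/2\le x/d\le2\Psi,\qquad m:=\lfloor\Psi/40\rfloor\ge1.$$
Put $\lambda=\sqrt{2x/n}$. We construct an admissible problem with $P_S(\sup_{B_W}G\ge\lambda)>\delta$, which implies $X^*\ge x$.

**Step 1: the random variables.** Define $\theta>0$ by $\cosh(\theta/2)=10^{d/n}$, and take $p,a,\tau,\xi$ from Lemma 4. Then
$$(4p(1-p))^n=\cosh(\theta/2)^{-2n}=100^{-d}.\tag{9}$$
We have $1-2p=\tanh(\theta/2)$ and $u\tanh u\le2\log\cosh u$. These give $\theta(1-2p)\le10d/n$, so
$$\tau^2\le10d/x\le20/\Psi,\qquad s_1^2:=m\tau^2\le\tfrac12.$$
Also, $\log\cosh u\ge c\min\{u,u^2\}$ for $u\ge0$. Thus $\theta\le K\sqrt{d/(n\kappa)}$, and
$$|\xi|\le a\le K/\sqrt{\kappa\Psi}.$$

Let $s_0^2=1-s_1^2\in[\frac12,1]$ and $q=\lceil\Psi^2/\kappa\rceil$. Let $\zeta$ be $s_0/\sqrt q$ times a sum of $q$ independent uniform signs. It is $s_0$-sub-Gaussian, and $|\zeta|\le2\Psi/\sqrt\kappa$.

**Step 2: the geometry.** Let $\eta=K_1/(C\sqrt{\kappa\Psi})$, with $K_1$ chosen in Step 3. Start from a maximal $\eta$-separated subset of $B_W$. Apply Lemma 5 successively for $j=1,\dots,m$, with $D=4^j\eta$ and $s=2^j\eta$. Since $\prod_{j\ge1}(1+2^{-j})\le e$, the surviving set $F$ satisfies
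$$|F|\ge e^{-d}(W/\eta)^d=\big(R\sqrt\Psi/(eK_1)\big)^d.\tag{10}$$

Restrict all partitions to $F$, and let level $0$ be the partition into singletons. Call the level-$m$ cells *blocks*. Split each lower-level cell into its nonempty intersections with the blocks. At each level $0\le j\le m$, the cells now have diameter at most $2\cdot4^j\eta$ and mutual distance at least $2^j\eta$, and each cell lies in one block.

**Step 3: the loss.** A data point $Z$ consists of independent variables: a copy $\xi_{j,I}$ of $\xi$ for each cell $I$ at each level $j<m$, and a copy $\zeta_b$ of $\zeta$ for each block $b$. Define
$$\phi_{j,I}(w)=\Big(1-\frac{2\,\mathrm{dist}(w,I)}{2^j\eta}\Big)_+,\qquad\ell(w,Z)=-\sum_{j<m}\sum_I\phi_{j,I}(w)\xi_{j,I}-\sum_b\phi_{m,b}(w)\zeta_b.$$
For every $w\in\mathbb R^d$, at most one weight per level is nonzero, and it lies in $[0,1]$. Hence $L(w)=0$, and Assumption 2 holds because $m\tau^2+s_0^2=1$.

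In a difference $\ell(w,Z)-\ell(w',Z)$, at most two cells per level contribute. The Lipschitz constant is therefore at most
$$\frac{4a}\eta\sum_{j<m}2^{-j}+\frac{8\Psi\,2^{-m}}{\eta\sqrt\kappa}\le\frac K{\eta\sqrt{\kappa\Psi}},$$
since $\Psi^{3/2}2^{-m}$ is bounded. Taking $K_1$ equal to this last $K$ gives Assumption 1.

For $v\in F$ in block $b$, we have $G(v)=U_v+\bar\zeta_b$. Here $U_v$ is the sample average of $\sum_{j<m}\xi_{j,I_j(v)}$, where $I_j(v)$ is the level-$j$ cell of $v$, and $\bar\zeta_b$ is the sample average of $\zeta_b$.

**Step 4: a tilted point is likely to be the maximizer in its block.** Define a law $P_v$ on samples by
$$\frac{dP_v}{dP_S}=\exp\big(n\lambda U_v-n\lambda^2s_1^2/2\big).$$
By Lemma 4, this is a product probability law. It changes the $nm$ Bernoulli variables in $U_v$ to $\mathrm{Ber}(1-p)$ and leaves all other variables unchanged. Put $D_v=U_v-\lambda s_1^2$ and
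$$E_v=\{|D_v|\le2/\sqrt n\}\cap\{U_v>U_{v'}\text{ for all }v'\in b\setminus\{v\}\}.$$
Under $P_v$, the variable $D_v$ has mean zero and variance at most $1/(2n)$. By Chebyshev's inequality, the first condition fails with probability at most $\frac18$.

Suppose $v'\in b\setminus\{v\}$ lies in a different cell from $v$ at exactly $h$ levels, so $1\le h\le m$. Then $n(U_{v'}-U_v)/a$ is a sum of $nh$ independent differences $B'-B$, with $B'\sim\mathrm{Ber}(p)$ and $B\sim\mathrm{Ber}(1-p)$ independent. Since $\mathbb Ee^{\theta(B'-B)}=4p(1-p)$, Markov's inequality and (9) give
$$P_v(U_{v'}\ge U_v)\le100^{-dh}.$$

Such a $v'$ shares a cell with $v$ at one of the levels $0,\dots,h$, so $\|v-v'\|\le2\cdot4^h\eta$. There are at most $(1+4^{h+1})^d\le17^{dh}$ such points. The second condition therefore fails with probability at most $\sum_{h\ge1}0.17^h<\frac14$. We conclude that
$$P_v(E_v)\ge\tfrac12.\tag{11}$$

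**Step 5: undoing the tilt.** The variable $\bar\zeta_b$ is independent of all the $\xi$ variables. Condition on the latter, and suppose $E_v$ holds. Then $G(v)\ge\lambda$ exactly when a sum of $N=nq$ signs is at least $u\sqrt N$, where
$$u=\frac{\sqrt n\,(\lambda s_0^2-D_v)}{s_0}\in\big[\sqrt x-3,\ \sqrt{2x}+3\big].$$
We have $N\ge d\Psi^2$ and $u^2\le Kd\Psi$. For large $\Psi_0$, it follows that $1\le u\le\sqrt N/5$ and $u^4/N\le Kd$. By Lemma 3, the conditional probability of $G(v)\ge\lambda$ is at least $cx^{-1/2}e^{-u^2/2-Kd}$.

On $E_v$, the terms linear in $D_v$ cancel:
$$\begin{aligned}\log\frac{dP_S}{dP_v}-\frac{u^2}2&=\Big(-\frac{n\lambda^2s_1^2}2-n\lambda D_v\Big)+\Big(-\frac{n\lambda^2s_0^2}2+n\lambda D_v-\frac{nD_v^2}{2s_0^2}\Big)\\&\ge-x-4.\end{aligned}$$
Integrating over $E_v$ under $P_v$ and using (11), we obtain
$$P_S\big(E_v\cap\{G(v)\ge\lambda\}\big)\ge x^{-1/2}e^{-x-Kd}.\tag{12}$$

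**Step 6: summing over hypotheses.** Within a block, the events in (12) are disjoint. Events from different blocks depend on disjoint sets of independent variables. Therefore
$$P_S\Big(\sup_{B_W}G\ge\lambda\Big)\ge1-\exp\big(-|F|\,x^{-1/2}e^{-x-Kd}\big).$$
By (10), $x\le2d\Psi$, and the definition of $x$,
$$|F|\,x^{-1/2}e^{-x-Kd}\ge e^{-K'd}R^d\Psi^{(d-1)/2}e^{-x}=\delta e^{(A-K')d},$$
where $K'$ is absolute and independent of $A$. Take $A=K'+1$. The probability is then at least $1-e^{-2\delta}$, which exceeds $\delta$ for $\delta\le\frac12$. This proves the lower bounds in (2) and (3). ∎

### A.5 Proof of Theorem 3

For $0<\lambda<1/\alpha$, inequality (7) holds with $\nu$ in place of $\sigma$. Write $s^2=\nu^2+C^2\varepsilon^2$. If $\sqrt{2X/(ns^2)}<1/\alpha$, this choice of $\lambda$ gives the threshold $\sqrt{2s^2X/n}$. Otherwise $s^2\le2\alpha^2X/n$, and letting $\lambda\uparrow1/\alpha$ gives $s^2/(2\alpha)+\alpha X/n\le2\alpha X/n$. Uniformity in $\varepsilon$ and in the radius follows as in Appendix A.2. ∎

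### A.6 Proof of Theorem 4

Let $g$ take values in $[0,1]$, with sample mean $\hat g$. Theorem 1 of Hoeffding (1963), applied to both tails, gives $P_S(n\,\mathrm{kl}(\hat g\|\mathbb Eg)>y)\le2e^{-y}$. Use the classes of Lemma 1(b). By a union bound, with probability at least $1-\delta$,
$$n\,\mathrm{kl}(\hat g\|\mathbb Eg)\le\log(2^{k+1}N_k/\delta)\qquad\text{for all }k\ge1,\ g\in\mathcal G_k.$$
On this event, joint convexity of relative entropy and (5) give, for every $w\in B_W$,
$$n\,\mathrm{kl}(\hat L(S,w)\|L(w))\le\sum_k2^{-k}\log\frac{2^{k+1}N_k}\delta\le H+\log\frac8\delta.$$
With $\varepsilon=1/(2C)$, this is (4).

For the converse, take $M\ge(CW)^d$ points $v_j$ in the ball that are $(1/C)$-separated. Let $Z\in\{0,1\}^M$ have independent $\mathrm{Ber}(p)$ coordinates, where $(1-p)^n=2\delta/M$. Set
$$\ell(w,z)=\max_jz_j\,(1-C\|w-v_j\|)_+.$$
This loss is $C$-Lipschitz, takes values in $[0,1]$, and satisfies $\ell(v_j,z)=z_j$. With probability $1-(1-2\delta/M)^M\ge1-e^{-2\delta}>\delta$, some $v_j$ has zero empirical risk. At that point,
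$$n\,\mathrm{kl}(0\|p)=\log\frac M{2\delta}\ge d\log(CW)+\log\frac1{2\delta}.\qquad∎$$
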